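# The worst case of the quadratic criss-cross method for diagonal plus rank one matrices, and some related examples

Claude

*Autonomous unpublished manuscript*

**Abbreviated title:** Criss-cross methods and low rank.

**Key words:** criss-cross method, least index rule, quadratic programming, low rank, worst case complexity.

## Abstract

Klafszky and Terlaky gave three finite criss-cross methods for convex quadratic programming. For definite matrices two of them are Murty's least index method. We determine the worst case of that method for positive diagonal plus positive semidefinite rank one matrices of order $N$, over all right hand sides and starting bases, up to an additive term $N/2$. Its leading term is $4\cdot 2^{N/2}$ for even $N$ and $6\cdot 2^{(N-1)/2}$ for odd $N$. The lower bound needs only the unit matrix plus $vv^T$, where $v$ has entries $\pm1$.

With rank $k\ge2$ in place of rank one, the base of the exponential is at least $(2^k-1)^{1/(k+1)}$. This exceeds $\sqrt2$ and tends to $2$. We also give a linear program on the unit $n$-cube, with a suitable numbering of the constraints, which all three methods solve in $n$ pivots. After one arbitrarily small square is added to the objective, each of them needs at least $2^n$ pivots.

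## 1 Introduction

The finite criss-cross method of linear programming (LP) is due to Terlaky [13] and Wang [14]. Klafszky and Terlaky [7] extended it in three ways to the linear complementarity problem (LCP) of a convex quadratic program (QP). They showed that their Algorithms I, II and III never repeat a basis, so an LCP of order $N$ takes at most $2^N-1$ pivots. They did not expect efficiency in general, but they singled out two special cases. For a linear objective one gets back the LP method. For a definite matrix, Algorithms I and III become Murty's method [9].

Exponential examples in the spirit of Klee and Minty [8] are known in both cases. For LP, Roos [12] gave one on a deformed cube, and Fukuda and Kaluzny [5] obtained $\Omega(n^d)$ pivots with $n$ inequalities in fixed dimension $d$. For Murty's method, Murty [10] used a triangular matrix, studied further by Fukuda and Namiki [6]. Chen and Xia [1] recently gave triangular examples arbitrarily close to the unit matrix.

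Triangular examples are not symmetric, and the closest earlier result is Fathi's symmetric positive definite example [3]. Up to numbering, its off-diagonal entries are $4\min(i,j)-2$. The even rows and odd columns contain a nonsingular submatrix of order $\lfloor N/2\rfloor$, as one sees by subtracting consecutive rows. So this matrix differs from every diagonal matrix by rank at least $\lfloor N/2\rfloor$. On the positive side, Foniok, Fukuda, Gärtner and Lüthi [4] proved a linear pivot bound for K-matrices and their principal pivot transforms.

These results leave room for a polynomial bound when the constraints are simple and the variables are coupled through only a few squares. Such problems arise in portfolio selection [11], and they are easy to solve by other means. We show that no such bound holds, even for a single square. Let $E$ denote the unit matrix, and put

$$K_{2h}=4\cdot2^h,\qquad K_{2h+1}=6\cdot 2^h .$$

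- For a matrix $E+vv^T$ with $v\in\{\pm1\}^N$, Murty's method can take $K_N-N-4$ pivots from a suitable basis. With one more variable, the slack basis can be the start (Theorem 1).
- For $D+vv^T$, with $D$ positive diagonal, it never takes more than $K_N-\lceil N/2\rceil-4$ pivots (Theorem 2).
- On the unit cube, with the two bounds of each variable numbered consecutively, one arbitrarily small square can make all three algorithms exponential (Theorem 3).
- For $E+VV^T$, where $V$ has $k\geq 2$ columns, Murty's method can take at least $(2^k-1)^{\lfloor (N-1)/(k+1)\rfloor}$ pivots (Theorem 4).

As in the earlier examples, the order of the indices is part of the instance.

Section 2 recalls the algorithms and describes the bases in the low rank case. Section 3 contains the two bounds for rank one. Section 4 treats Algorithm II, the cube and higher rank. Matrices and index sets are denoted by capital letters, and $v_i$ is row $i$ of $V$, written as a column.

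## 2 Basic properties

The optimality conditions of $\min\{c^Tx+\frac12x^TQx : Ax\ge b,\ x\ge0\}$ form the LCP

$$w=q+Mz,\qquad w,z\ge0,\qquad w^Tz=0,$$

where

$$z=\begin{pmatrix}x\\y\end{pmatrix},\quad w=\begin{pmatrix}\bar x\\ \bar y\end{pmatrix},\quad q=\begin{pmatrix}c\\-b\end{pmatrix},\quad M=\begin{pmatrix}Q&-A^T\\A&0\end{pmatrix}.$$

If $x\ge 0$ are the only constraints, then $M=Q$. Our matrices have the opposite sign to those of [7].

A **complementary basis** is identified with the set $S$ of indices $i$ for which $z_i$ is basic. The **slack basis** is $S=\emptyset$. Index $i$ is **feasible** if the basic variable of pair $i$ is nonnegative.

Express the basic variables by the nonbasic ones, and let $\mu_{ij}$ be the coefficient of the nonbasic variable of pair $j$ in the row of pair $i$. This matrix is bisymmetric: $\mu_{ji}=\mu_{ij}$ inside its two diagonal blocks, and $\mu_{ji}=-\mu_{ij}$ outside them. A **diagonal pivot** interchanges the two variables of one pair. An **exchange pivot** does this for two pairs.

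Let $r$ be the least infeasible index, and let $s$ be the least index with $\mu_{rs}>0$. The algorithms of [7] stop if $r$ or $s$ does not exist. Otherwise they proceed as follows.

**Algorithm I.** If $\mu_{rr}>0$, make a diagonal pivot on $r$. Otherwise make an exchange pivot on $r,s$.

**Algorithm II.** If $\mu_{sr}>0$, that is, if $s$ lies in the block of $r$, make a diagonal pivot on $r$. Otherwise make an exchange pivot on $r,s$.

**Algorithm III.** If $\mu_{rr}=0$, $s>r$ and $\mu_{ss}>0$, make a diagonal pivot on $s$. Otherwise act as Algorithm I.

All three are finite [7]. If $M$ is positive definite, then the LCP has a unique solution, every $S$ is a basis, and always $\mu_{ii}>0$. In particular, a diagonal pivot on $i$ reverses the sign of the basic variable of pair $i$. Algorithms I and III then always make a diagonal pivot on $r$. This is **Murty's method**.

Now let $M=D+VV^T$, where $D=\operatorname{diag}(d_i)$, $d_i>0$ and $v_i\in R^k$. Put

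$$t=V^Tz,\qquad g_i(t)=q_i+v_i^Tt .$$

Then $w_i=g_i(t)+d_iz_i$. Hence the value $t_S$ of $t$ at basis $S$ is the unique solution of

$$t+\sum_{i\in S}v_i\,g_i(t)/d_i=0. \tag{1}$$

The basic variables are $w_i=g_i(t_S)$ for $i\notin S$ and $z_i=-g_i(t_S)/d_i$ for $i\in S$. Therefore

$$i\text{ is infeasible}\iff \big(i\notin S,\ g_i(t_S)<0\big)\ \text{ or }\ \big(i\in S,\ g_i(t_S)>0\big). \tag{2}$$

An optimal basis is thus determined by the position of one point relative to $N$ hyperplanes in $R^k$. For fixed $k$ there are only $O(N^k)$ candidates.

For $k=1$ and $v_i\ne0$ we call $p_i=-q_i/v_i$ the **breakpoint** of $i$, so that $g_i(t)=v_i(t-p_i)$.

## 3 The worst case for diagonal plus rank one matrices

### 3.1 The lower bound

The example is a binary counter. Each digit consists of two indices with a common breakpoint and opposite signs of $v_i$. Both indices contribute the same term to (1), so the value of a digit has no effect on $t$. While the digit is changing, however, both indices lie in $S$. This moves $t$ far enough to reset all lower digits.

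**The example.** Let $N=2h+\eta$ with $\eta\in\{0,1\}$. The indices are $1,\dots,2h$, preceded by an index $0$ if $\eta=1$. Let $d_j=1$, and let $v_j=1$ for odd $j$ and $v_j=-1$ for even $j$. Put

$$\lambda=N+4,\qquad \Lambda=\sum_{i=1}^h\lambda^i,\qquad\theta=\Lambda,$$

$$p_0=\theta+1,\qquad p_{2i-1}=p_{2i}=\theta+\lambda^i,\qquad q_j=-v_jp_j .$$

The starting basis consists of the even indices.

For $N=4$ we have $q=(-80,80,-136,136)$, and the run is the following.

| $S$ | 2,4 | 1,2,4 | 1,4 | 1,3,4 | 3,4 | 2,3,4 | 2,3 | 1,2,3 | 1,3 |
|---|---|---|---|---|---|---|---|---|---|
| $t_S$ | 72 | 74 | 72 | 88 | 272/3 | 88 | 72 | 74 | 72 |

**Theorem 1.** *Let $N\ge1$.*

*(a) On this example Murty's method makes exactly $K_N-N-4$ pivots.*

*(b) There is a problem of order $N+1$ on which it makes more than $K_N-N-4$ pivots from the slack basis.*

*In both cases $M=E+vv^T$ with all $v_j=\pm1$, and the entries of $q$ are integers of $O(N\log N)$ bits.*

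**Proof.** (a) Call $\{2i-1,2i\}$ couple $i$. Let $\sigma_i$ be the number of its members in $S$, and let $\sigma_0=|S\cap\{0\}|$. Equation (1) reads $(1+|S|)t_S=\sum_{j\in S}p_j$, which gives

$$t_S-\theta=\frac{\sigma_0+\sum_{i=1}^h(\sigma_i-1)\lambda^i}{1+|S|}. \tag{3}$$

Two situations will occur.

($\alpha$) $\sigma_1=\dots=\sigma_h=1$. Then $\theta\le t_S<\theta+1$, so $t_S$ is below all breakpoints.

($\beta$) $\sigma_a=2$ for one couple $a$, at most one couple $i<a$ has $\sigma_i=0$, and all other couples have $\sigma_i=1$. The numerator of (3) is then between $(N+3)\lambda^{a-1}$ and $\lambda^a+1$, and the denominator is between $3$ and $N+2$. Hence

$$\theta+\lambda^{a-1}<t_S<\theta+\lambda^a .$$

By (2), if $t_S<p_j$, then feasibility of $j$ means that $j\in S$ for odd $j$ and $j\notin S$ for even $j$. If $t_S>p_j$, it means the opposite.

We prove the following claim by induction on $a$. Suppose that ($\alpha$) holds and that, among the indices $j\le2a$, exactly the even ones are in $S$. Then the next $L(a)$ pivots involve only these indices and leave exactly the odd ones in $S$, where

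$$L(0)=\eta,\qquad L(a)=2L(a-1)+2a+\eta .$$

For $a=0$ the index $0$, if present, leaves. For $a\ge1$ the method goes through five stages.

1. By induction, $L(a-1)$ pivots leave exactly the odd indices $j\le 2a-2$ in $S$. By ($\alpha$), all indices $j\le 2a-2$ are then feasible.
2. Index $2a-1$ enters, and ($\beta$) holds.
3. All $2a-2+\eta$ indices $j\le2a-2$ are now infeasible. They are pivoted once each, in increasing order, since ($\beta$) holds after every one of these pivots.
4. By ($\beta$), index $2a-1$ is feasible and index $2a$ leaves. Now ($\alpha$) holds again.
5. By induction, another $L(a-1)$ pivots follow.

This proves the claim. For $a=h$ the last basis is optimal by ($\alpha$). The recursion gives $L(h)=(4+2\eta)2^h-2h-\eta-4=K_N-N-4$.

(b) Take $\theta=-\lambda^{h+1}$ instead, and add a last index $*$ with $d_*=1$, $v_*=-1$ and $p_*=2\theta-\Lambda$. As long as $*\notin S$, we have

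$$t_S-\theta=\frac{\sum_{i=0}^h\sigma_i\lambda^i-\theta}{1+|S|}\ge\frac{\lambda^{h+1}}{N+1}>\lambda^h ,$$

so $t_S$ is above all breakpoints. From the slack basis, therefore, the even indices enter one by one, and then $*$ enters.

When $*\in S$, formula (3) holds by the choice of $p_*$, and its denominator is at most $N+2$. So the run of part (a) follows. Index $*$ stays feasible during it, because $t_S\ge\theta>p_*$. $\square$

### 3.2 The upper bound

The example spends one positive and one negative $v_i$ on each doubling. We show that this cannot be avoided. No nondegeneracy assumption is needed.

**Lemma 1.** *Let $M=D+vv^T$ with $D$ positive diagonal, and run Murty's method from any basis. Let $f_j$ be the number of pivots on $j$. Let $\pi_j$ and $\nu_j$ be the numbers of indices $i>j$ with $v_i>0$ and $v_i<0$, respectively. Then*

$$f_j\le\min\{2^{\pi_j+1},\ 2^{\nu_j+1},\ 2^{\pi_j}+2^{\nu_j}-1\}.$$

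**Proof.** Put

$$A_j=\sum_{i>j,\ v_i>0}\lceil f_i/2\rceil,\qquad B_j=\sum_{i>j,\ v_i<0}\lceil f_i/2\rceil .$$

We first show that

$$f_j\le1+A_j+B_j,\qquad \lceil f_j/2\rceil\le1+\min(A_j,B_j). \tag{4}$$

This is trivial if $f_j\le 1$. That covers the case $v_j=0$, where $g_j$ is constant. So let $f_j\ge2$ and $v_j\neq0$, and define

$$G_S(t)=t+\sum_{i<j}\frac{v_i\min\{g_i(t),0\}}{d_i}+\sum_{i\ge j,\ i\in S}\frac{v_ig_i(t)}{d_i},\qquad \Gamma(S)=G_S(p_j).$$

Every term of the two sums is nondecreasing in $t$, so $G_S$ is strictly increasing. If the pivot index at $S$ is at least $j$, then all $i<j$ are feasible. In that case (1) and (2) give $G_S(t_S)=0$, and so

$$\Gamma(S)\text{ has the sign of }p_j-t_S. \tag{5}$$

Index $j$ enters and leaves alternately. By (2) and (5), $\Gamma$ is therefore alternately positive and negative at the pivots on $j$.

Call a pivot $S\to S'$ a **fall** if $\Gamma(S)>0\ge\Gamma(S')$, and a **rise** if $\Gamma(S)<0\le\Gamma(S')$. The $f_j-1$ intervals between successive pivots on $j$ alternately contain a fall and a rise.

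Consider a fall, with pivot index $i$. Since $\Gamma$ changes, we have $i>j$ and $v_i\ne0$. By (5), $t_S<p_j$. The functions $G_S$ and $G_{S'}$ agree at $p_i$. So $t_S<p_i\le p_j$ would imply

$$\Gamma(S')\ge G_{S'}(p_i)=G_S(p_i)>G_S(t_S)=0,$$

which is impossible. Also $p_i\ne t_S$, because $i$ is infeasible. Hence $p_i\notin[t_S,p_j]$, and $g_i(t_S)$ and $g_i(p_j)$ have the same nonzero sign. This has two consequences.

- By (2), index $i$ enters if $g_i(p_j)<0$ and leaves if $g_i(p_j)>0$. This sign does not depend on $S$, so at most $\lceil f_i/2\rceil$ pivots on $i$ are falls.
- In either case $\Gamma(S')-\Gamma(S)=-v_i|g_i(p_j)|/d_i$. This difference is negative, so $v_i>0$.

Thus there are at most $A_j$ falls. The same argument with reversed inequalities shows that there are at most $B_j$ rises. Each of the two kinds of interval occurs at least $\lfloor(f_j-1)/2\rfloor=\lceil f_j/2\rceil-1$ times, so (4) follows.

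For the last index, $A_j=B_j=0$. If $v_j>0$, then (4) gives $1+A_{j-1}\le2(1+A_j)$. Otherwise $A_{j-1}=A_j$. Hence $1+A_j\le2^{\pi_j}$, and likewise $1+B_j\le2^{\nu_j}$. Substituting into (4) proves the lemma. $\square$

**Theorem 2.** *Let $M=D+vv^T$ have order $N$, with $D$ positive diagonal. For every $q$ and every starting basis, Murty's method makes at most $K_N-\lceil N/2\rceil-4$ pivots.*

**Proof.** If $j$ has $2a+1$ indices above it, then $\min(\pi_j,\nu_j)\le a$, and $f_j\le2^{a+1}$. If it has $2a$ indices above it, then either $\pi_j=\nu_j=a$ or $\min(\pi_j,\nu_j)<a$. In both cases $f_j\le2^{a+1}-1$.

So the total is at most the sum of the first $N$ terms of $1,2,3,4,7,8,15,16,\dots$. This sum is $4\cdot2^h-h-4$ for $N=2h$, and $6\cdot2^h-h-5$ for $N=2h+1$. $\square$

The bounds of Theorems 1(a) and 2 differ by $\lfloor N/2\rfloor$. If all $v_i$ have the same sign, Lemma 1 gives at most $2N$ pivots. In that case $M^{-1}$ is a K-matrix, and a linear bound was already known from [4].

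## 4 Modifications and special cases

### 4.1 Algorithm II

Algorithm II may make exchange pivots even when $M$ is definite. On our example it saves only a constant factor.

**Corollary 1.** *For $N\ge3$, Algorithm II makes at least $K_{N-2}-N-2$ pivots on the example of Theorem 1(a).*

**Proof.** Keeping the nonbasic variables in the equations, we get

$$(1+|S|)(t-t_S)=\sum_{j\in S}v_jw_j+\sum_{j\notin S}v_jz_j .$$

So for $j\ne r$ the coefficient $\mu_{rj}$ has the sign of $v_rv_j$ if $r\notin S$, and the opposite sign if $r\in S$.

Call the two lowest indices *small*. Their $v_j$ have opposite signs, so $s$ is small whenever $r$ is not. If $r$ is small, then so is $s$, because $\mu_{rr}>0$ gives $s\le r$. Thus an index that is not small changes only when it is chosen as $r$. This happens only when both small indices are feasible.

Fix the status of the other indices as it is at some point of Murty's run. The small indices then form a positive definite LCP of order two, which has a unique solution. Murty's method reaches it with both basic variables positive, by ($\alpha$) and ($\beta$). So the corresponding basis is unique, and Algorithm II, being finite, reaches the same basis.

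By induction, the two methods choose the same sequence of indices $r$ that are not small. By the five stages in the proof of Theorem 1, each member of couple $i$ is pivoted $2^{h-i+1}-1$ times. Summing over the indices that are not small gives $K_{N-2}-N-2$. $\square$

### 4.2 Linear programming with one square

Consider the problem

$$\min\ -\sum_{i=1}^n i\,x_i+\frac\varepsilon2\Big(\sum_{i=1}^nx_i\Big)^2,\qquad 0\le x_i\le1 . \tag{6}$$

With $t=\varepsilon\sum x_i$, the equations of its LCP are

$$\bar x_i=t-i+y_i,\qquad \bar y_i=1-x_i .$$

Give the pair $(x_i,\bar x_i)$ the index $2i-1$, and the pair $(y_i,\bar y_i)$ the index $2i$. In [7] the pairs $(x_i,\bar x_i)$ are listed first, but the finiteness proof there does not depend on how the pairs are numbered.

**Theorem 3.** *Number the pairs of (6) in this way, and start from the slack basis. If $\varepsilon=0$, each of the three algorithms makes $n$ pivots. If $0<\varepsilon<1/n$, then Algorithms I and III make $3\cdot2^n-n-3$ pivots, and Algorithm II makes $5\cdot2^{n-1}-n-2$ pivots.*

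**Proof.** Call coordinate $i$ **low** if $\bar x_i,\bar y_i$ are basic, **high** if $x_i,y_i$ are basic, and **free** if $x_i,\bar y_i$ are basic. Initially all coordinates are low.

For $\varepsilon=0$ the rows of a low coordinate are $\bar x_i=-i+y_i$ and $\bar y_i=1-x_i$. Each algorithm makes the coordinates high one after the other, by $n$ exchange pivots.

Let $0<\varepsilon<1/n$. If no coordinate is free, then $0\le t<1$. High coordinates then have both indices feasible, while low ones have $\bar x_i<0$.

If exactly one coordinate $a$ is free, then $t=a+\bar x_a-y_a$. At the basic solution, $t=a$ and $x_a\ge a/\varepsilon-(n-1)>1$. Among the coordinates $i<a$, the low ones now have both indices feasible, while the high ones have $y_i<0$.

Three cases occur.

*Case (a): no coordinate is free, and $a$ is the least low one.* Here $r=2a-1$, and its row is

$$\bar x_a=-a+y_a+\varepsilon\sum_{j\text{ low}}x_j+\varepsilon\sum_{j\text{ high}}(1-\bar y_j).$$

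So $s=r$. Each algorithm makes a diagonal pivot, and $a$ becomes free.

*Case (b): $a$ is free, and the least high coordinate $i$ is below $a$.* Here $r=2i$, and its row is

$$y_i=i-a+\bar x_i-\bar x_a+y_a .$$

So $\mu_{rr}=0$, $s=2i-1<r$ and $\mu_{sr}=-1$. Each algorithm makes an exchange pivot, and $i$ becomes low.

*Case (c): $a$ is free, and all $i<a$ are low.* Here $r=2a$, and its row is

$$\bar y_a=1-\frac{a+\bar x_a-y_a}{\varepsilon}+\sum_{j\text{ low}}x_j+\sum_{j\text{ high}}(1-\bar y_j).$$

Since $\mu_{rr}>0$, Algorithms I and III make $a$ high. If $a=1$, then $s=r$, and Algorithm II does the same. If $a>1$, then $s=1$ and $\mu_{sr}=-1$. Algorithm II then makes $a$ high and coordinate $1$ free in one exchange pivot. In other words, it merges this pivot of Algorithm I with the next one.

Suppose that no coordinate is free and that $1,\dots,a$ are low. By induction, Algorithm I first makes $1,\dots,a-1$ high. It then applies (a) once, (b) $a-1$ times and (c) once. Finally it makes $1,\dots,a-1$ high again. The number of pivots satisfies $L(0)=0$ and $L(a)=2L(a-1)+a+1$, so $L(n)=3\cdot2^n-n-3$.

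Case (c) occurs $2^{n-a}$ times for coordinate $a$. Hence Algorithm II saves $\sum_{a=2}^n2^{n-a}=2^{n-1}-1$ pivots. $\square$

### 4.3 Matrices of higher rank

We now show that Theorem 2 already fails for rank two, and that bounded rank brings the base of the exponential arbitrarily close to $2$.

The lowest index is replaced repeatedly by a block of $k+2$ nearly parallel ones. Inside a block the method runs through almost all of the reflected Gray code, the path familiar from [8], [10]. All blocks use the same $k$ dimensions. The signs are obtained by letting interpolation nodes coalesce. This is a classical device, which also underlies the flat limit of kernel interpolation [2].

Call a run of Murty's method **strict** if, at each basis, the basic variables below the pivot index are positive, and at the last basis all basic variables are positive. For definite $M$, a strict run is unchanged by a sufficiently small perturbation of the data.

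Call a problem with $M=D+VV^T$ **admissible** if $d_1=0$, $v_1\ne0$, all other $d_i$ are positive, and its run from the slack basis is strict. Such an $M$ is positive definite.

**Lemma 2.** *Let $k\ge2$. Suppose that an admissible problem of order $N$ with $v_i\in R^k$ is given, in whose run index $1$ enters $e$ times. Then there is such a problem of order $N+k+1$, in whose run index $1$ enters $(2^k-1)e$ times.*

**Proof.** Keep the old indices other than $1$, with their data, and call them **upper** indices. Replace the old index $1$, with data $(u_0,c_0)=(v_1,q_1)$, by a block $J=\{1,\dots,k+2\}$ placed below them.

For a set $T$ of upper indices, let $t_T$ be given by (1), and put

$$H_T=E+\sum_{i\in T}v_iv_i^T/d_i,\qquad \gamma_T=c_0+u_0^Tt_T .$$

We consider only the finitely many sets $T$ that occur as upper parts of bases in the old run. For these, $\gamma_T\ne0$ by strictness.

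*Step 1: the data of the block.* Extend $u_0$ to a basis $u_0,\dots,u_{k-1}$ of $R^k$, and let $u_k=0$. Put $\ell_a(t)=c_a+u_a^Tt$ for $0\le a\le k$, where $c_1,\dots,c_k$ are still to be chosen.

Let $t_T^a$ be the projection of $t_T$, in the norm given by $H_T$, onto the space $\ell_0=\dots=\ell_{a-1}=0$. This point does not depend on $c_a,\dots,c_k$. So we can choose $c_1,\dots,c_k$ successively so negative that

$$\ell_a(t^a_T)<0\qquad\text{for }a=1,\dots,k\text{ and all }T. \tag{7}$$

Put $g(\tau,t)=\sum_{a=0}^k\ell_a(t)\tau^a$. For $i\in J$ define $q_i$ and $v_i$ by $g_i(t)=g(i\varepsilon,t)$, where $\varepsilon>0$ is small. Any $k$ of these $v_i$ are linearly independent, by Vandermonde's determinant.

For the moment let $d_i=0$ for all $i\in J$. Note that a set is a basis exactly when its members with $d_i=0$ have linearly independent $v_i$.

*Step 2: the signs.* Consider the basis $T\cup R$, where $R\subset J$ and $|R|=a\le k$. Its point $t$ satisfies

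$$H_T(t-t_T)=\sum_{j\in R}v_jz_j,\qquad g_j(t)=0\quad(j\in R).$$

So $t$ is the $H_T$-projection of $t_T$ onto the space where $g(\cdot,t)$ vanishes at the nodes $j\varepsilon$, $j\in R$.

Equivalently, the successive divided differences of orders $0,\dots,a-1$ on these nodes vanish. They are affine functions of $t$, and as $\varepsilon\to0$ they tend to $\ell_0,\dots,\ell_{a-1}$, whose linear parts are independent. Hence $t\to t_T^a$. For $i\in J\setminus R$, Newton's interpolation formula now gives

$$w_i=g_i(t)=\big(\ell_a(t_T^a)+o(1)\big)\prod_{j\in R}(i-j)\varepsilon .$$

By (7), for small $\varepsilon$ we have

$$\operatorname{sign}w_i=\begin{cases}\operatorname{sign}\gamma_T&\text{if }R=\emptyset,\\ -(-1)^{|\{j\in R:\ j>i\}|}&\text{if }1\le|R|\le k.\end{cases} \tag{8}$$

The upper basic variables at $T$ equal those of the old problem at $T$. At $T\cup\{k+2\}$ they tend to those of the old problem at $T\cup\{1\}$, whose point is $t^1_T$. Fix $\varepsilon$ so small that (8) holds and that the nonzero signs of these old variables are reproduced.

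Next make $d_{k+2}$ positive, but so small that all these signs persist. For $i\le k+1$, the set $R=J\setminus\{i\}$ now also gives a basis. Its $k$ members with $d_j=0$ already determine $t$. So $w_i$ has the same value as for $R\setminus\{k+2\}$, and its sign is opposite to what the second formula of (8) would give for $R$.

Finally make $d_2,\dots,d_{k+1}$ positive, again so small that all signs obtained so far persist. The matrix is now positive definite. Since a diagonal pivot on $i$ reverses the sign of the basic variable of pair $i$, we also know the corresponding signs for $i\in R$.

*Step 3: the run inside the block.* Let $\gamma_T>0$. By (8), all indices of $J$ are feasible at $R=\emptyset$. At $R=\{k+2\}$ the only infeasible index of $J$ is $k+2$, and it leaves.

Let $\gamma_T<0$. Let $b_i\in\{0,1\}$ be the parity of $|\{j\in R:j\ge i\}|$. Step 2 gives the following description.

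- *Rule.* If $R\cup\{i\}\ne J$, then $i$ is infeasible exactly when $b_i=0$.
- *Exception.* If $R\cup\{i\}=J$ and $i\le k+1$, then $i$ is infeasible exactly when $b_i=1$.

Suppose first that the rule held everywhere. A pivot on the least $i$ with $b_i=0$ complements $b_1,\dots,b_i$, so it increases $\sum b_i2^{i-1}$ by one. The run from $R=\emptyset$ would then be the Gray code path through all subsets of $J$, ending at $\{k+2\}$. Index $1$ would be pivoted $2^{k+1}$ times, and would enter $2^k$ times.

If $R\cup\{i\}=J$ with $i\ge3$, then $1\in R$, so $b_1\ne b_2$, and the Gray code pivot is on $1$ or $2$. So the true run can leave this path only through an exception with $i\le2$. That requires $R\supseteq Y=\{3,\dots,k+2\}$. The four sets containing $Y$ are consecutive on the path. Put $Y'=Y\setminus\{3\}$.

*Case $k$ odd.* The path contains

$$\{2\}\cup Y,\quad\{1,2\}\cup Y,\quad\{1\}\cup Y,\quad Y.$$

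At $\{2\}\cup Y$, index $1$ is feasible by the exception, and index $2$ is infeasible by the rule. So the true run goes directly to $Y$.

*Case $k$ even.* The path contains

$$Y,\quad\{1\}\cup Y,\quad\{1,2\}\cup Y,\quad\{2\}\cup Y,\quad\{2\}\cup Y',\quad\{1,2\}\cup Y',\quad\{1\}\cup Y'.$$

At $\{1\}\cup Y$, index $1$ is feasible by the rule, index $2$ is feasible by the exception, and index $3$ is infeasible by the rule. So the true run goes directly to $\{1\}\cup Y'$.

In both cases the run rejoins the path and loses exactly one entry of index $1$. Thus it goes from $\emptyset$ to $\{k+2\}$, where all indices of $J$ are feasible, and index $1$ enters $2^k-1$ times.

*Step 4: the whole run.* Let the old bases $T$ and $T\cup\{1\}$ correspond to the new bases $T$ and $T\cup\{k+2\}$. By Steps 2 and 3:

- an old pivot on an upper index corresponds to the same pivot in the new problem;
- a departure of the old index $1$ corresponds to a departure of $k+2$;
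- an entry of the old index $1$ corresponds to the long run of Step 3.

The final bases correspond as well. Every sign used is nonzero, so the new run is strict. $\square$

**Theorem 4.** *For all $k\ge2$ and $N\ge1$ there are a real $N\times k$ matrix $V$ and a vector $q$ such that, for $M=E+VV^T$, Murty's method makes at least*

$$(2^k-1)^{\lfloor(N-1)/(k+1)\rfloor}$$

*pivots from the slack basis.*

**Proof.** Start with the admissible problem of order one with $q_1=-1$, in which index $1$ enters once. Apply Lemma 2 exactly $\lfloor(N-1)/(k+1)\rfloor$ times. By strictness, $d_1$ can then be made positive without changing the run.

Fill up to order $N$ with indices having $v_i=0$ and $d_i=q_i=1$, which are never pivoted. Finally replace $M$ by $D^{-1/2}MD^{-1/2}$ and $q$ by $D^{-1/2}q$. This only multiplies the variables by positive constants. $\square$

For $k=2$ the base of the exponential is $3^{1/3}>\sqrt2$. For large $k$ it is $2-O(1/k)$. In contrast to Theorem 1, we claim no bound on the size of the data in Theorem 4.

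## 5 Summary

The finiteness theorem of [7] cannot be improved to a polynomial bound even when a single square couples the variables. This holds for all three algorithms, both with a definite matrix and, for a suitable numbering, arbitrarily close to a linear program on the unit cube.

For Algorithms I and III and matrices $D+vv^T$ with $D$ positive diagonal, the worst case over all starting bases lies between $K_N-N-4$ and $K_N-\lceil N/2\rceil-4$. So the base of the exponential is exactly $\sqrt2$.

For rank $k\ge2$ we have proved only the lower bound $(2^k-1)^{1/(k+1)}$ on the base. We do not know whether the base is smaller than $2$ for every fixed $k$.
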